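# Clustering with Unobserved Features: Tight Worst-Case Rates under a Per-Instance Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Krupka and Tishby showed that $k$ clusters formed from $n$ random features carry almost as much information on the remaining features as the best $k$ clusters do. We determine how far this guarantee can be improved by any algorithm that reads $n$ features of each instance, possibly different ones for different instances. For sufficiently many instances, the minimax loss of information over all finite alphabets is, up to universal constants,

$$
\frac kn\quad\text{if } n\ge k^2,\qquad\qquad \min\Big\{\log k,\ \frac{\log^{3/2}(ek/\sqrt n)}{\sqrt n}\Big\}\quad\text{if } n<k^2 .
$$

The lower bound allows adaptive choice of features. It uses ten symbols in the first range and large alphabets in the second. The upper bound assumes no model for the data. It requires a number of instances polynomial in $k$, $n$ and the alphabet size, and its algorithm is not computationally efficient. These rates cannot be attained when all instances share the same observed features.

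## 1 Introduction

A clustering can be judged by what it says about attributes that played no part in forming it. Krupka and Tishby [1, 2] made this precise. They consider $m$ instances described by many features, each taking at most $r$ values. The quality of a partition into $k$ clusters is $I_{un}$, the average mutual information between the cluster label and a feature. They prove that maximizing the corresponding average over $n$ random features gives a value of $I_{un}$ within $O((kr/n)^{1/3}\log k)$ of the optimum.

In their collaborative filtering example, this limits the value of side information: once enough ratings are known, nothing further about the users can improve the clusters by much. We ask for the best possible statement of this kind. If we may ask each user $n$ questions, how close can we come to someone who knows every answer of every user?

In the theorems of [1], all users are asked the same questions. We allow the questions to vary, as the rated movies do in a real rating matrix, and to depend on earlier answers. The answer is then the function $\rho(k,n)$ displayed in the abstract. In terms of a target loss $\epsilon$ below a universal constant, the number of features needed per instance is

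$$
\Theta(k/\epsilon)\ \text{ if } \epsilon\le 1/k,\qquad \Theta\big(\log^3(ek\epsilon)/\epsilon^2\big)\ \text{ if }\epsilon>1/k .
$$

**Table 1:** Worst-case loss of information. The upper bounds in the last two rows assume $m\ge \mathrm{poly}(k,r,n)$.

| Features read | Upper bound | Lower bound |
|---|---|---|
| The same $n$ for all instances | $O((kr/n)^{1/3}\log k)$, from [1] | $\Omega(\log k/\sqrt n)$ for $r=k^4$; $\Omega(\log k)$ for large $r$ |
| $n$ per instance, $n\ge k^2$ | $O(k/n)$ | $\Omega(k/n)$ for $r=10$ |
| $n$ per instance, $n<k^2$ | $O(\rho(k,n))$ | $\Omega(\rho(k,n))$ for large $r$; $\Omega(1/\sqrt n)$ for $r=10$ |

The rate $k/n$ may be unexpected. With $n$ features, the preference of an instance between two clusters is known only to accuracy $1/\sqrt n$. Faster rates usually require a margin assumption, saying that few instances are nearly indifferent. We show that an optimal clustering satisfies such a condition automatically. If many instances were nearly indifferent between two clusters, moving them all to one side would increase the information.

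This protection is pairwise, and it weakens as $k$ grows. Our lower bound exploits the weakness. It constructs data in which every instance has several almost equally good clusters, while each pair of clusters competes for very few instances.

**Related work** The objective is a hard-clustering form of the information bottleneck [3]. Apart from [1, 2], the closest work is that of Seldin and Tishby [4], who prove PAC-Bayesian bounds for co-clustering from individually sampled entries. At $n$ entries per row their bounds decay as $n^{-1/2}$ with logarithmic factors, so an upper bound of that order has a precedent there. The contributions here are the rate $k/n$, the transition between the two rates, and the matching lower bound.

Rates of order $1/n$ for squared error are known when the mean of the matrix has an exact block structure [5]. Recovery of planted clusters from partial or adaptive observations is studied in [6, 7]. We assume no planted structure and compete with the best $k$-clustering of an arbitrary matrix, using only $k$ clusters.

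Margin conditions for quantization are used as assumptions in [8]. Telgarsky and Vattani [9] observed that stability under moving a single point forces a gap between $k$-means clusters. Lemma 1 applies this exchange idea to sets of instances and to mutual information. Our assignment rule combines clipped likelihood ratios [10] with maximal lotteries [11]. Antisymmetric pairwise tests are also the basis of $\rho$-estimation [12].

## 2 Mathematical Formulation and Analysis

The data form an $m\times L$ matrix over an alphabet of size $r\ge2$. Rows are instances, and the columns $X_1,\dots,X_L$ are features. For a labeling $T:[m]\to[k]$ with $k\ge2$, let

$$
I_{un}(T)=\frac1L\sum_{j=1}^L I(T;X_j),\qquad I^*_{un}=\max_T I_{un}(T),
$$

where mutual information refers to a uniformly random row. The *loss* of $T$ is $I^*_{un}-I_{un}(T)$. Logarithms are natural, and $c,C$ denote positive universal constants whose values may change.

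**Definition 1 (Budget).** An algorithm has *budget* $n$ if it reads at most $n$ entries of each row and then outputs a labeling. It may be randomized, and each entry it reads may depend on all earlier answers. It uses *shared features* if all the entries it reads lie in $n$ columns.

Put $u=k/\sqrt n$. Let $f(u)=u$ for $u\le1$ and $f(u)=(1+\log u)^{3/2}$ for $u>1$. Our rate is

$$
\rho(k,n)=\min\{\log k,\ f(u)/\sqrt n\}.
$$

The function $f$ is increasing, with $f(u)\le2u$ and $f(\sqrt2u)\le2f(u)$. Also $\log k=\log u+\frac12\log n$. The following facts are then immediate.

- (R1) $1/(2n)\le\rho(k,n)\le 2k/n$.
- (R2) $\rho(k,n-1)\le3\rho(k,n)$ for $n\ge2$.
- (R3) If $1+\log u>n$, then both $1+\log u$ and $\rho(k,n)$ are at least $\frac12\log k$.

We will use continuity of information. If two laws of $(T,Y)$ with $T\in[k]$ are at total variation distance $t$, their values of $H(T|Y)$ differ by at most $2t\log k+(1+t)H_2(\frac t{1+t})$, where $H_2$ is the binary entropy [13, Lemma 2]. Applying this also to $H(T)$, their mutual informations satisfy

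$$
|I-I'|\le 4t\log k+4t+2t\log(1/t)\le C\big(t\log(kn)+1/n\big)\quad\text{for every } n\ge1. \tag{1}
$$

We first study the assignment of a single instance when the population is known. Let $Z$ be a random row, $J$ an independent random column, and $Y=(J,X_J)$. Then $I_{un}(T)=I(T;Y)$. Reading $n$ random features of the row produces a *record* $Y_1,\dots,Y_n$ such that $Y,Y_1,\dots,Y_n$ are i.i.d. given $Z$. Lemma 1 and Theorem 1 hold for any pair $(Z,Y)$ of finite random variables.

Write $P_zF=E[F(Y)\mid Z=z]$, and assume for now that every $P_z$ has full support. Let $T=T(Z)$ maximize $I(T;Y)$. Let $p_a=\Pr\{T=a\}$, and let $Q_a$ be the law of $Y$ given $T=a$. For an empty cluster, take any $Q_a$ of full support. For a fixed pair $a\ne b$, define

$$
\ell=\log\frac{Q_a}{Q_b},\qquad q=\min\{Q_a,Q_b\},\qquad d=\frac{(Q_a-Q_b)^2}{Q_a+Q_b},\qquad \Delta=\sum_y d(y)\le2 .
$$

Since $d=Q_a(1-e^{-\ell})^2/(1+e^{-\ell})$,

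$$
Q_a(y)\le4d(y)\quad\text{whenever }\ell(y)\ge1. \tag{2}
$$

For positive functions $S_1,\dots,S_k$, write $|S_b|=\sum_yS_b(y)$. Gibbs' inequality and $\log t\le t-1$ give, for any label $T'$,

$$
-H(Y|T')\ge E\big[\log S_{T'}(Y)-|S_{T'}|+1\big]. \tag{3}
$$

The following lemma is the margin condition. With $\varphi=0$ it says, roughly, that the instances of cluster $a$ that prefer $a$ to $b$ by less than $x$ have mass $O((p_a+p_b)x/\Delta)$. The function $\varphi$ will absorb a variance term.

**Lemma 1 (Margin Lemma).** *Let $\Lambda\ge1$, and let $\psi$ be $\ell$ clipped to $[-\Lambda,\Lambda]$. Let $\varphi$ be a function of $y$ with values in $[0,1]$, and put*

$$
B_j=\sum_y q(y)\varphi(y)^j+11e^{-\Lambda}\Delta\qquad(j=1,2).
$$

*For all $x\ge0$ and $\eta>0$,*

$$
E\Big[1_{\{T=a\}}\big(x+P_Z(\varphi-\psi)\big)_+\Big]\le(p_a+p_b)\Big(B_2+\eta+\frac{2(x+3B_1)^2}{\max\{\Delta,\eta\}}\Big).
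$$

**Proof:** Let $D(Q\|S)=\sum_y(Q\log(Q/S)-Q+S)\ge0$. Given positive functions $S_a,S_b$, put

$$
G(z)=P_z\log(S_b/S_a)+|S_a|-|S_b|.
$$

Move every $z$ in cluster $a$ with $G(z)>0$ to cluster $b$. Apply (3) to the new clustering, using $S_t=Q_t$ for the other labels $t$. The new clustering is no better than $T$, so

$$
E[1_{\{T=a\}}G(Z)_+]\le p_aD(Q_a\|S_a)+p_bD(Q_b\|S_b). \tag{4}
$$

We choose $S_a,S_b$ in two stages. First set

$$
(S_a^0,S_b^0)=\begin{cases}(Q_a,\ Q_be^{\varphi+(\ell-\Lambda)_+})&\text{where }\ell\ge0,\\ (Q_ae^{-\varphi},\ Q_b)&\text{where }\ell<0.\end{cases}
$$

Then $\log(S_b^0/S_a^0)=\varphi-\min\{\ell,\Lambda\}\ge\varphi-\psi$. Moreover,

$$
\|S_a^0-Q_a\|_1+\|S_b^0-Q_b\|_1\le2B_1,\qquad D(Q_a\|S_a^0)+D(Q_b\|S_b^0)\le B_2. \tag{5}
$$

Indeed, where $\ell\le\Lambda$ we have multiplied $q$ by $e^{\pm\varphi}$, and $|e^t-1|\le2|t|$ and $e^t-1-t\le t^2$ for $|t|\le1$. Where $\ell>\Lambda$, the contribution to either sum is at most $S_b^0\le e^{1-\Lambda}Q_a\le11e^{-\Lambda}d$, by (2).

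Next let $g=(Q_a-Q_b)/(Q_a+Q_b)$ and $\theta\in[0,\frac12]$. Obtain $S_a,S_b$ by multiplying both $S_a^0$ and $S_b^0$ by $1+\theta g$. This leaves their ratio unchanged. We have $\sum_y(Q_a-Q_b)g=\sum_y(Q_a+Q_b)g^2=\Delta$, so (5) gives

$$
G(z)\ge P_z(\varphi-\psi)+\theta\Delta-3B_1 .
$$

For each of the two labels,

$$
D(Q\|S)=D(Q\|S^0)+\sum_yQ\big(\theta g-\log(1+\theta g)\big)+\theta\sum_y(S^0-Q)g .
$$

Since $t-\log(1+t)\le t^2$ for $|t|\le\frac12$, the right side of (4) is at most $(p_a+p_b)(B_2+\theta^2\Delta+2\theta B_1)$.

Put $x'=x+3B_1$. If $\Delta\ge\eta$ and $x'\le\Delta/2$, the choice $\theta=x'/\Delta$ proves the lemma. Otherwise take $\theta=0$, which bounds the expectation in the lemma by $(p_a+p_b)(B_2+x')$. If $\Delta\ge\eta$, then $x'>\Delta/2$ and so $x'\le2x'^2/\Delta$. If $\Delta<\eta$, use $x'\le\eta+x'^2/\eta$. □

Each pair of clusters will need its own clipping level, so the pairwise comparisons need not be transitive. We resolve cycles by randomizing.

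**Definition 2 (Lottery rule).** A *table* is a family of functions $\psi_{ab}(y)$, $a,b\in[k]$, with $\psi_{ab}=-\psi_{ba}$. Given a record, let $\hat\psi_{ab}=\frac1n\sum_{i=1}^n\psi_{ab}(Y_i)$. An antisymmetric matrix game has value zero, so there is a probability vector $\pi$ with

$$
\sum_b\pi_b\hat\psi_{ab}\le0\quad\text{for all } a.
$$

Fix one such $\pi$ for each matrix. The *lottery rule* of the table draws its label from $\pi$. Let $\Psi_n$ be the finite set of tables whose entries are multiples of $1/n$ of absolute value at most $\log(2ekn)$.

**Theorem 1 (Assignment Theorem).** *For every finite pair $(Z,Y)$ and all $k\ge2$, $n\ge1$, some table in $\Psi_n$ has a lottery rule whose label $T'$ satisfies*

$$
I(T';Y)\ge\max_{T=T(Z)\in[k]}I(T;Y)-C\rho(k,n).
$$

**Proof:** Both sides are continuous in the law of $(Z,Y)$, and $\Psi_n$ is finite, so we may assume full support. Let $\lambda=\max\{0,\log u\}$. If $\lambda>n$, the claim is trivial by (R3). Assume $\lambda\le n$, and set

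$$
\eta=\frac{e^{-\lambda}}n,\qquad s_0=\frac1{50\sqrt{n(1+\lambda)}},\qquad \tau=\frac{2\lambda}{ns_0}.
$$

Note that $\tau\ge16s_0\lambda^2$. For each pair $a\ne b$, set

$$
\bar\Delta_{ab}=\max\{\Delta_{ab},\eta\},\qquad \Lambda_{ab}=1+\log(\bar\Delta_{ab}/\eta)\le1+\lambda+\log(2n).
$$

Let $\psi_{ab}$ be $\ell_{ab}$ clipped at $\pm\Lambda_{ab}$, and let $\psi_{aa}=0$. Rounding toward zero to multiples of $1/n$ gives a table in $\Psi_n$. Let $T'$ be the label of its lottery rule. The unrounded table then satisfies

$$
E\hat\psi_{TT'}\le1/n. \tag{6}
$$

*Step 1: reduction to pairs.* Let $S_b=\max\{Q_b,\max_{a\ne b}e^{-\Lambda_{ab}}Q_a\}$. By (2),

$$
|S_b|-1\le\sum_{a\ne b}4e^{-\Lambda_{ab}}\Delta_{ab}\le2k\eta .
$$

Also $\log(Q_a/S_b)\le\psi_{ab}$ for all $a,b$. Since $Y$ is independent of $T'$ given $Z$, (3) and (6) give

$$
I(T;Y)-I(T';Y)\le2k\eta+E[P_Z\psi_{TT'}]\le2k\eta+\frac2n+2\tau+\sum_{a\ne b}\mathcal E_{ab}, \tag{7}
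$$

where

$$
\mathcal E_{ab}=E\big[1_{\{T=a\}}(P_Z\psi_{ab}-2\hat\psi_{ab}-2\tau)_+\big].
$$

We will show that $\mathcal E_{ab}\le C(p_a+p_b)\eta$. Fix the pair, drop its subscripts, and put

$$
s=\max\Big\{s_0,\ \tfrac1{50}\sqrt{\eta/\bar\Delta}\Big\},\qquad \varphi=(4s\psi^2-\tau)_+ .
$$

*Step 2: $\varphi\le1$ and $2s\Lambda\le1$.* If $s>s_0$, then $s=e^{-(\Lambda-1)/2}/50$, so $2s\Lambda\le4s\Lambda^2\le1$. If $s=s_0$, let $\omega=1+\log(2n)$, which satisfies $\omega\le\omega^2\le6\sqrt n$. Then

$$
4s\Lambda^2\le8s_0\lambda^2+8s_0\omega^2\le\tau+1,\qquad 2s\Lambda\le\tfrac2{50}\big(\sqrt{\lambda/n}+6\big)\le1 .
$$

*Step 3: the quantities of Lemma 1 satisfy $B_2\le C\eta$ and $B_1^2\le C\eta\bar\Delta$.* We have $\varphi\le4s\ell^2$, and $\varphi=0$ unless $|\ell|>t_0:=\sqrt{\tau/(4s)}$. Where $|\ell|=t>0$, we have $q=d\,(e^t+1)/(e^t-1)^2$. For $j=1,2$ and all $t>0$,

$$
\frac{t^{2j}(e^t+1)}{(e^t-1)^2}\le Ce^{-t/2}.
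$$

Hence $\sum_yq\varphi^j\le Cs^j\bar\Delta e^{-t_0/2}$.

Furthermore, $s^2\bar\Delta e^{-t_0/2}\le\eta$. For $s>s_0$ this follows from the definition of $s$. For $s=s_0$ it follows from $s^2\bar\Delta\le1/n$ and $t_0\ge2\lambda$. Together with $e^{-\Lambda}\Delta\le\eta\le\bar\Delta$, these estimates give both claims.

*Step 4: the sampling noise.* Let $N=2(P_Z\psi-\hat\psi)-4sP_Z\psi^2$. Since $|2s\psi|\le1$,

$$
P_Ze^{-2s\psi}\le\exp(-2sP_Z\psi+4s^2P_Z\psi^2).
$$

Therefore $E[e^{nsN}\mid Z]\le1$, and $\Pr\{N>t\mid Z\}\le e^{-nst}$. Let $N'$ be exponential with rate $ns$ and independent of $Z$, and put $\xi=(N'-\tau)_+$. Given $Z$, the variable $(N-\tau)_+$ is stochastically dominated by $\xi$. Since

$$
P_Z\psi-2\hat\psi-2\tau\le(N-\tau)_++P_Z(\varphi-\psi),
$$

we obtain $\mathcal E_{ab}\le E[1_{\{T=a\}}(\xi+P_Z(\varphi-\psi))_+]$. From $ns\tau\ge2\lambda$ and $s^2\ge\eta/(2500\bar\Delta)$,

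$$
E\xi^2=\frac{2e^{-ns\tau}}{(ns)^2}\le5000\,\eta\bar\Delta .
$$

Apply Lemma 1 with $x=\xi$ and average over $\xi$. By Step 3, $\mathcal E_{ab}\le C(p_a+p_b)\eta$.

Finally $\sum_{a\ne b}(p_a+p_b)\le2k$, so (7) is at most $Ck\eta+2/n+2\tau$. If $u\le1$, then $\tau=0$ and $k\eta=k/n$. If $u>1$, then $k\eta=1/\sqrt n$ and $\tau\le100f(u)/\sqrt n$. The loss is also at most $\log k$. □

The table in Theorem 1 depends on the unknown matrix. It can be learned by holding out one feature of each instance.

**Definition 3 (Held-out information maximization).** For $n\ge2$, the algorithm *HeldOutMax* proceeds as follows.

1. Draw a pool of $L_0=\lceil64rkn^3\log^3k\rceil$ columns, uniformly and independently.
2. For each row $i$, read $n$ independent uniform members of the pool. This gives $Y_{i,1},\dots,Y_{i,n}\in[L_0]\times[r]$.
3. For each table $\psi\in\Psi_{n-1}$, label row $i$ by applying the lottery rule to $Y_{i,1},\dots,Y_{i,n-1}$. Call the label $t_i^\psi$. Different rows use independent randomness.
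4. Output the labeling for which the empirical distribution of the pairs $(t_i^\psi,Y_{i,n})$ has the largest mutual information.

For $n=1$ it outputs any labeling.

**Theorem 2 (Upper Bound).** *HeldOutMax has budget $n$. There is $m_0=O(r^2k^3n^5\log^6(kn))$ such that its expected loss is at most $C\rho(k,n)$ on every matrix over $r$ symbols with $m\ge m_0$ rows and any number of columns.*

**Proof:** Since $\rho(k,1)=\log k$, assume $n\ge2$. Let $I_{pool}(T)$ be the average information over the pool. Theorem 1 of [1] states that, for all $\epsilon>0$,

$$
\Pr\Big\{\sup_T|I_{pool}(T)-I_{un}(T)|>\epsilon\Big\}\le8(\log k)\exp\Big(-\frac{L_0\epsilon^2}{8\log^2k}+\frac{4kr}\epsilon\log k-\log\epsilon\Big).
$$

The supremum is at most $\log k$, so taking $\epsilon=1/n$ bounds its expectation by $C/n$. By (R1), it suffices to fix the pool and bound the loss in $I_{pool}$.

For each table consider three laws on $[k]\times[L_0]\times[r]$:

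- $P^\psi$, the law of $(T',Y)$ for a random row with a fresh record;
- $\hat P^\psi$, the empirical law used in step 4;
- $\tilde P^\psi$, the law of $(t_Z^\psi,Y)$ with the realized labels held fixed.

The mutual information of $\tilde P^\psi$ is $I_{pool}(t^\psi)$. For any event $F$, each of $\hat P^\psi(F)$ and $\tilde P^\psi(F)$ is an average of $m$ independent $[0,1]$-valued variables and has expectation $P^\psi(F)$. The logarithm of the number of pairs $(\psi,F)$ is at most $Ck^2L_0r\log(kn)$. Hoeffding's maximal inequality gives

$$
E\max_\psi\big(\mathrm{TV}(\hat P^\psi,P^\psi)+\mathrm{TV}(\tilde P^\psi,P^\psi)\big)\le C\sqrt{\frac{k^2L_0r\log(kn)}m}\le\frac C{n\log(kn)}
$$

for $m\ge m_0:=\lceil k^2n^2L_0r\log^3(kn)\rceil$.

By (1), the largest difference between the three mutual informations, over all tables, has expectation at most $C/n$. The expected value of $I_{pool}$ at the output is thus at least $\max_\psi I(P^\psi)-C/n$. Theorem 1, (R1) and (R2) complete the proof. □

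The algorithm never looks outside the pool, whose size does not depend on $L$. For large $L$ its guarantee therefore concerns features that were observed for no instance, as in [1].

## 3 Worst-Case Evaluation

In this section we construct data on which no algorithm improves on Theorem 2 by more than a constant factor.

**Theorem 3 (Lower Bound).** *For all $k\ge2$ and $n\ge1$ there is an alphabet size $r$, and there are arbitrarily large $L$, with the following property. For all sufficiently large $m$, every algorithm with budget $n$ has expected loss at least $c\rho(k,n)$ on some $m\times L$ matrix over $r$ symbols.*

*With $r=10$, the same statement holds for the bound $c\min\{k/n,1/\sqrt n\}$.*

We draw the matrix at random from a distribution that the algorithm may know. We will need a standard form of Fano's inequality.

**Lemma 2.** *Let $M\ge2$ be real and let $0\le w\le1$ be a random variable. If $\mathrm{KL}(P\|P_0)\le\frac18\log M$ and $E_{P_0}w\le1/M$, then $E_Pw\le\frac34$.*

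**Proof:** Otherwise data processing gives $\mathrm{KL}(P\|P_0)\ge\mathrm{kl}(\frac34\|\frac1M)$, where $\mathrm{kl}$ is the binary divergence. The function

$$
\mathrm{kl}(\tfrac34\|x)-\tfrac18\log\tfrac1x=\tfrac58\log\tfrac1x+\tfrac14\log\tfrac1{1-x}-H_2(\tfrac14)
$$

decreases on $(0,\frac12]$ and is positive at $\frac12$. This is a contradiction. □

**Dataset.** Fix an integer $M\ge2$ with $M^3\le k$, a bias $0<\delta\le\frac14$ and a density $0<\beta\le1$. Let $K=\lfloor k/M\rfloor$, so that $K\ge M^2$ and $K\ge k/(2M)$.

Each instance has $M$ *traits* $v=(v_1,\dots,v_M)\in[K]^M$ and a *dominant index* $A\in[M]$. Its type $W=(A,v)$ is uniform, independently across instances. Each column has a type $h=(h_1,\dots,h_M)$, a tuple of functions $h_l:[K]\to[M]$. All tuples occur equally often among the $L$ columns.

Given the types, entries are independent. An entry $X$ is a special symbol "missing" with probability $1-\beta$. Otherwise we draw a set $R\subseteq[M]$, including each $l$ independently with probability $\frac12+\delta1_{\{l=A\}}$, and let

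$$
X=(R,F),\qquad F=(h_l(v_l))_{l\in R}.
$$

The alphabet has $(M+1)^M+1$ symbols, which is $10$ for $M=2$.

There are enough clusters to record one trait and its index, but far too few to record two traits. The dominant trait is slightly more useful than the others. The next lemma shows that a clustering can collect this advantage only by identifying $A$.

**Lemma 3.** *Let $T\in[k]$ be jointly distributed with $W$. Let $h$ be uniform and independent of $(T,W)$, and generate $X$ from $(W,h)$ with fresh randomness. There is a function $\alpha:[k]\times[K]^M\to[M]$ such that*

$$
I(T;X|h)\le\beta\Big[I(A;R)+\big(\tfrac12+\delta\Pr\{\alpha(T,v)=A\}\big)\log M+\frac{60M^7}k\Big]. \tag{8}
$$

*The label $T^*=(A,v_A)$ takes at most $k$ values and satisfies*

$$
I(T^*;X|h)\ge\beta\Big[I(A;R)+\big(\tfrac12+\delta\big)\log M-\frac{M^7}k\Big]. \tag{9}
$$

**Proof:** Missingness is independent of everything else, so

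$$
I(T;X|h)=\beta\,[\,I(T;R)+I(T;F|R,h)\,].
$$

The set $R$ depends on $(T,W)$ only through $A$. Hence $I(T;R)\le I(A;R)$, with equality for $T^*$.

Two independent values of a trait collide under $h_1$ with probability at most $1/M+1/K$. By Jensen's inequality,

$$
H(h_1(v_1)|h_1)\ge-\log(1/M+1/K)\ge\log M-M/K .
$$

Since $I(T^*;F|R,h)\ge I(v_A;F|A,R,h)=(\frac12+\delta)H(h_1(v_1)|h_1)$ and $M/K\le M^7/k$, we obtain (9).

For (8), let $p_t=\Pr\{T=t\}$. Let $\nu_t$ be the law of $v$ given $T=t$, and $\nu_{t,R}$ its law given $T=t$ and $R$. Since $\Pr\{R|A\}=2^{-M}(1\pm2\delta)$, we have $\nu_{t,R}\le3\nu_t$. From $H(F|R,h)\le E|R|\log M$ we get

$$
I(T;F|R,h)\le E\log\Big(M^{|R|}\,\nu_{T,R}\{v':h_l(v'_l)=h_l(v_l)\text{ for all }l\in R\}\Big).
$$

The tuple $h$ is independent of $(T,R,v)$. Moving its expectation inside the logarithm bounds the right side by $E\log\Gamma$, where

$$
\Gamma=\sum_{S\subseteq R}(M-1)^{|S|}\,\nu_{T,R}\{v':v'_S=v_S\}.
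$$

We have $\nu_t\{v':v'_S=v_S\}\le K^{-|S|}/p_t$. The terms with $|S|\ge2$ therefore sum to at most

$$
\frac3{p_T}\sum_{j\ge2}\frac{(M^2/K)^j}{j!}\le\frac{3M^4}{K^2p_T}=:\zeta_T .
$$

Let $w_l=\nu_T\{v':v'_l=v_l\}$. Let $\alpha=\alpha(T,v)$ be an index maximizing $w_l$, and put $\sigma=\sum_{l\ne\alpha}w_l$. Bounding the terms with $|S|=1$ in two ways gives

$$
\log\Gamma\le1_{\{\alpha\in R\}}\log M+3M\sigma+\zeta_T,\qquad \log\Gamma\le3M^2w_\alpha+\zeta_T .
$$

If $w_\alpha\ge1/(9M^2)$, use the first bound and $3M\sigma\le27M^3w_\alpha\sigma$. Otherwise use the second bound and $\frac13\le\frac12\log M$. In both cases,

$$
E[\log\Gamma\mid T,W]\le\big(\tfrac12+\delta1_{\{\alpha=A\}}\big)\log M+27M^3\sum_{l<l'}w_lw_{l'}+\zeta_T .
$$

For each $t$ and $l\ne l'$,

$$
E[1_{\{T=t\}}w_lw_{l'}]=\sum_{x,x'}\Pr\{T=t,v_l=x,v_{l'}=x'\}\,\nu_t\{v_l=x\}\,\nu_t\{v_{l'}=x'\}\le K^{-2}.
$$

Also $E\zeta_T\le3kM^4/K^2$. The two error terms thus have total expectation at most $(\frac{27}2M^5+3M^4)k/K^2\le60M^7/k$. □

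We now pass from the population to a finite matrix and an adaptive algorithm.

**Lemma 4.** *Suppose that*

$$
2^{10}M^7/k\le\delta\le\tfrac14,\qquad 32n\beta\delta^2\le\log M. \tag{10}
$$

*If $L$ is a sufficiently large multiple of the number of column types, and $m$ is sufficiently large given $L$, then every algorithm with budget $n$ has expected loss at least $\frac1{10}\beta\delta\log M$ on the dataset.*

**Proof:** Write $o(1)$ for terms whose expected absolute value tends to zero, uniformly over algorithms, as first $m\to\infty$ and then $L\to\infty$.

Let $\mu$ be the law of an extended row $(W,X_1,\dots,X_L)$, and let $\mu_m$ be its empirical law. Then $\mathrm{TV}(\mu_m,\mu)=o(1)$. By (1), $I^*_{un}$ is at least the right side of (9) minus $o(1)$.

Let $t_1,\dots,t_m$ be the output of the algorithm. Take the empirical conditional law of the label given the extended row, defined arbitrarily on absent rows, and combine it with $\mu$. This gives a law of $(T,W,X_1,\dots,X_L)$ within $\mathrm{TV}(\mu_m,\mu)$ of the empirical one.

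Under this law the $X_j$ are independent given $W$, so $\sum_jI(T;X_j|W)\le\log k$. Let $X_j'$ be a fresh copy of $X_j$ given $W$. By Pinsker's inequality, the laws of $(T,X_j)$ and $(T,X_j')$ are at distance at most $\sqrt{\log k/(2L)}$ on average over $j$. Now (1) and (8) give

$$
I_{un}(t)\le\beta\Big[I(A;R)+\big(\tfrac12+\delta\gamma\big)\log M+\frac{60M^7}k\Big]+o(1), \tag{11}
$$

where, writing $(A_i,v^{(i)})$ for the type of row $i$,

$$
\gamma=\max_\alpha\frac1m\sum_i1_{\{\alpha(t_i,v^{(i)})=A_i\}} .
$$

Let $O$ consist of the algorithm's random bits, the entries it read, and the traits of all rows. The labels are functions of $O$. The likelihood of $O$ factors over rows, so $A_1,\dots,A_m$ are independent given $O$. The number of functions $\alpha$ does not depend on $m$. Hoeffding's inequality and a union bound therefore give

$$
E\gamma\le\frac1m\sum_i\Pr\{\hat A_i(O)=A_i\}+o(1),
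$$

where $\hat A_i(O)$ is the most likely value of $A_i$ given $O$.

Fix $i$. Compare the joint law $P$ of all the types and $O$ with the law $P_0$ in which row $i$ is generated with $\delta=0$. Under $P_0$, the index $A_i$ is independent of $O$, so it is guessed with probability $1/M$. In the chain rule for $\mathrm{KL}(P\|P_0)$, each distinct entry read in row $i$ contributes $\beta\,\mathrm{kl}(\frac12+\delta\|\frac12)\le4\beta\delta^2$. Other entries contribute nothing. Thus $\mathrm{KL}(P\|P_0)\le4n\beta\delta^2\le\frac18\log M$, and Lemma 2 gives $E\gamma\le\frac34+o(1)$.

Subtracting (11) from (9), the expected loss is at least

$$
\beta\Big[\frac{\delta\log M}4-\frac{61M^7}k\Big]-o(1)\ge\frac{\beta\delta\log M}8-o(1). \qquad\square
$$

**Proof of Theorem 3:** Recall that $u=k/\sqrt n$. It suffices to bound the expected loss on a random matrix.

*Case 1: $u\ge2^{20}$.* Take

$$
M=\lfloor(u/2^{13})^{1/7}\rfloor\ge2,\qquad \beta=1,\qquad \delta=\min\Big\{\tfrac14,\sqrt{\tfrac{\log M}{32n}}\Big\}.
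$$

Then $\delta\ge1/(8\sqrt n)\ge2^{10}M^7/k$, so (10) holds. Since $\log M\ge c(1+\log u)$, Lemma 4 gives a loss of at least

$$
c\min\{1+\log u,\ (1+\log u)^{3/2}/\sqrt n\}.
$$

If $1+\log u\le n$, the minimum is the second term, which is at least $\rho(k,n)$. Otherwise it is the first term, which is at least $\rho(k,n)/2$ by (R3). Taking $M=2$ instead also satisfies (10), and gives $c/\sqrt n$ with ten symbols.

*Case 2: $u<2^{20}\le k$.* Take $M=2$, $\delta=2^{17}/k$ and $\beta=1/(64n\delta^2)=u^2/2^{40}<1$. Again (10) holds. The loss is at least $c\beta\delta\ge ck/n$, with ten symbols.

*Case 3: $k<2^{20}$.* Here we use a simpler dataset. The type of a row is a uniform bit $A$. Each entry equals $A$ with probability $\beta=1/(2n)$ and is missing otherwise. The label $A$ has information $\beta\log2$.

For any label $T$, let $\alpha(T)$ be the most likely value of $A$. Since $H_2(x)\ge2x\log2$ on $[0,\frac12]$, a fresh entry $X$ satisfies

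$$
I(T;X)=\beta I(T;A)\le\beta\big(2\Pr\{\alpha(T)=A\}-1\big)\log2 .
$$

Use this in place of (8) in the proof of Lemma 4. The algorithm finds a non-missing entry in a given row with probability at most $n\beta=\frac12$. If it finds none, the bit of that row remains uniform given $O$. Hence $E\gamma\le\frac34+o(1)$, and the loss is at least $\frac12\beta\log2-o(1)\ge ck/n$, with three symbols.

In Cases 2 and 3, (R1) completes the proof. □

**Shared features.** Theorem 3 applies in particular to the algorithms of [1]. For comparison, the following elementary bound shows that Theorem 2 needs the freedom to vary features across instances.

**Proposition 1.** *Let $k\ge2$, $M\ge4$ and $r=k^M$, and let $m$ be a multiple of $r$. For sufficiently large $L$, every algorithm using $n$ shared features has expected loss at least $c\log k\cdot\min\{1,\sqrt{(\log M)/n}\}$ on some $m\times L$ matrix over $r$ symbols.*

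**Proof:** Let the rows run over $v\in[k]^M$ equally often. Draw a single uniform index $A\in[M]$ for the whole matrix. Each column is the map $v\mapsto v_R$ for its own random set $R$, which contains each $l$ independently with probability $\frac12+\delta1_{\{l=A\}}$. Take $\delta=\min\{\frac12,\sqrt{\log(M/2)/(32n)}\}$.

As $L\to\infty$, $I_{un}(T)$ converges to $E_RI(T;v_R)$, uniformly over the finitely many labelings. The label $v_A$ achieves $(\frac12+\delta)\log k$.

Fix any $T$. Let $R_0$ be a uniform subset of $[M]$, and put

$$
w_l=\frac{E_{R_0}I(T;v_l\mid v_{R_0\setminus\{l\}})}{\log k}\in[0,1].
$$

Independence of the coordinates gives, for every $S\subseteq[M]$,

$$
I(T;v_S)+I(T;v_{[M]\setminus S})\le\log k,\qquad \sum_{l\notin S}I(T;v_l|v_S)\le\log k .
$$

Averaging over $S=R_0$ yields $E_{R_0}I(T;v_{R_0})\le\frac12\log k$ and $\sum_lw_l\le2$. Consequently

$$
E_RI(T;v_R)=E_{R_0}I(T;v_{R_0})+\delta w_A\log k\le(\tfrac12+\delta w_A)\log k .
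$$

If the columns were generated with $\delta=0$, the output would be independent of $A$, so $Ew_A\le2/M$. The bias changes the joint law of $A$ and the $n$ columns read by a divergence of at most $4n\delta^2\le\frac18\log(M/2)$. Lemma 2 gives $Ew_A\le\frac34$, so the expected loss is at least $\frac14\delta\log k-o(1)$. □

## 4 Discussion and Summary

Theorems 2 and 3 determine, up to constants, the worst-case value of everything that remains unknown after $n$ features of each instance have been read. Over all finite alphabets and with sufficiently many instances, this value is $\rho(k,n)$. It is of order $\log^{3/2}k/\sqrt n$ for $\log k\le n\le k$, and of order $k/n$ from $n=k^2$ onward. HeldOutMax chooses its features before seeing any data, so adaptivity improves the worst case by at most a constant factor.

Varying the features across instances matters much more. With two clusters and sixteen symbols, shared features leave a loss of order at least $1/\sqrt n$, while individually drawn features achieve $O(1/n)$. With unrestricted alphabets, no fixed number of shared features guarantees a small loss. The reason is that a shared sample has a single sampling error, which additional instances cannot average away. Individual samples allow the population to be learned accurately, and only the error in assigning each instance remains.

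Three questions are left open. For a fixed alphabet of at least ten symbols and $n<k^2$, our bounds differ by a factor of up to $\log^{3/2}(ek/\sqrt n)$. We have not determined the smallest number of instances for which Theorem 2 holds. Finally, Lemma 1 uses stability under moving a whole set of instances between two clusters. We do not know whether the local maxima found by greedy algorithms satisfy a comparable bound.
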